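# On Minimizer Calls in Resilient State Estimation: From Lifetime Bounds to a Trade-off between Parallelism and Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resilient estimator of Lee, Shim, and Eun monitors a least-squares estimate from trusted sensors and calls a combinatorial minimizer only when the monitor objects. We ask how many calls an attacker can force over an infinite horizon. The plant has order $n$ and is $2q$-redundant observable, the noise is bounded, and a fixed set of at most $q$ of the $p$ sensors is attacked. Between calls, the decoder chooses among $m$ least-squares estimates, each omitting at most $q$ sensors. Its error must stay within $K$ times a standard benchmark. With polynomially large $m$, we show that $q$ calls suffice at $K=2$. For every $m$ and every $K\ge20$, $(np)^{O(1+\ell/(mK^2))}$ calls suffice, where $\ell$ is the largest total order of $q$ partial observers. Conversely, on some plants of polynomial size with $\ell=q$, worst-case attacks and noise force a number of calls exponential in $q/(mK^2)$, up to a factor of order $\log q$.

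*Notation:* We write $[p]=\{1,\dots,p\}$. The Euclidean norm is $\|\cdot\|$, the $j$-th standard basis vector is $\mathbf 1_j$, and $\circ$ is the entrywise product. If a vector $z$ or a matrix $\Phi$ has $p$ row blocks and $\Lambda\subset[p]$, then $z_\Lambda$ and $\Phi_\Lambda$ keep only the blocks in $\Lambda$. The range, pseudoinverse, and Frobenius norm of $\Phi$ are $\mathcal R(\Phi)$, $\Phi^\dagger$, and $\|\Phi\|_F$, and $\sigma_{\min}(\Phi):=\min_{\|x\|=1}\|\Phi x\|$. Euler's number is $\mathrm e$.

## I. Introduction

The state of a plant with enough redundant sensors can be recovered even when some of them report arbitrary values [2], but doing so is NP-hard in general [3]. Lee, Shim, and Eun [1] proposed a way to avoid this cost at most sampling instants. One partial observer runs on each sensor. A *calculator* forms a least-squares estimate from a trusted set of observers, and a residual test checks it. A combinatorial *minimizer* runs only if the test fails. According to [1, Remark 3], this happens only briefly, at the onset of an attack. However, an attacker who controls part of the data also influences when the expensive branch is taken.

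We consider the plant of [1],
$$
x(k+1)=Ax(k)+Bu(k)+d(k),\qquad \bar y(k)=Cx(k)+\omega(k)+a(k), \tag{1}
$$
with state $x\in\mathbb R^n$, known input $u$, measurement $\bar y\in\mathbb R^p$, disturbance $d$, noise $\omega$, and attack $a$. The rows of $C$ are $c_1,\dots,c_p$, and $q\ge1$. The following assumptions hold throughout.

**Assumption 1.** For all $k$ and $i$, $\|d(k)\|\le d_{\max}$ and $|\omega_i(k)|\le\omega_{\max}$. ◇

**Assumption 2.** At least $p-q$ sensors satisfy $a_i(k)=0$ for all $k$. ◇

**Assumption 3.** The pair $(A,C)$ is $2q$-redundant observable, that is, it stays observable when any $2q$ sensors are removed. ◇

Our objective is to bound the number of minimizer calls over the whole life of the estimator. The decoder of [1] can be made to call at every step (Section V). Without noise this is easy to repair: each call exposes an attacked sensor, and never trusting that sensor again limits the total to $q$. With noise, the data can reject the trusted set while remaining compatible with almost every other explanation.

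We allow two resources. The decoder may run $m$ calculators in parallel, each omitting at most $q$ sensors. Its error may be $K$ times a benchmark defined in Section II, on a scale where exhaustive search at every step guarantees $K=2$. Let $D\le np$ be the total order of the partial observers, and let $\ell\le nq$ be the largest total order of $q$ of them.

First, we show that $m=O\big(D\frac pq\log\frac pq\big)$ calculators restore the noiseless count of $q$ calls at $K=2$. For $m\ge(288D)^2$, the optimal count is $q\log(p/q)/\log m$, up to constant factors and rounding, for every plant whose observer gains are nonzero.

Second, we show that shorter lists are governed by the product $mK^2$. For $K\ge20$, at most $(D+1)^{O(1+\ell/(mK^2))}\ln\binom pq$ calls are needed. For $q=2^b-1$ and any $m$ and $K\ge2$, we construct a plant with $\ell=q$ and $p=O(q^2)$ on which every decoder of this form makes at least $\lfloor\exp(q/(10^5mK^2))/(4b)\rfloor$ calls. In particular, one calculator and constant $K$ require exponentially many calls, however the minimizer is designed.

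The closest earlier work is [1] and [4]. The estimator of [4] cycles through all sets of $p-q$ sensors, so under Assumption 2 it switches fewer than $\binom pq$ times. The switched observers of [5], [6] also step through a family of candidates, which [6] shrinks by set covering. The methods of [7], [8] accelerate a single search. We know of no earlier polynomial lifetime bound for general noisy plants at constant $K$, and of no earlier exponential lower bound on the number of calls.

Several of our tools come from other fields. Counting mistakes by the shrinkage of a hypothesis class, and sampling from the survivors, are ideas from learning theory [9], [10]. The adversary in Theorem 2 follows the pattern of Angluin's approximate fingerprints [11]. The rank argument in Proposition 2 extends Alon's argument for perturbed identity matrices [12] from single indices to lists.

Section II studies a static problem. Section III proves the lower bounds, and Section IV constructs the decoder. Section V gives an example, and Section VI concludes.

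## II. Static Residual Tests for Lists of Sensor Sets

Let $\Phi\in\mathbb R^{D\times n}$ have $p$ row blocks of sizes $\nu_1,\dots,\nu_p$, and put
$$
\ell:=\max_{|S|=q}\sum_{i\in S}\nu_i,\qquad \rho:=\min_{|\Lambda|=p-2q}\sigma_{\min}(\Phi_\Lambda).
$$
Suppose that $\rho>0$. The measurement is
$$
\hat z=\Phi x+v+e,\qquad \|v\|\le\varepsilon, \tag{2}
$$
where $e$ has at most $q$ nonzero blocks.

### A. Residuals and Safe Lists

Let $\mathcal A$ be the family of the $N:=\binom pq$ subsets of $[p]$ of size $p-q$. For $|\Lambda|\ge p-q$, define
$$
\hat x_\Lambda(z):=\Phi_\Lambda^\dagger z_\Lambda,\qquad r_\Lambda(z):=\|z_\Lambda-\Phi_\Lambda\hat x_\Lambda(z)\|.
$$
Let $E_\Lambda:=\{z:z_\Lambda=0\}$, which has dimension at most $\ell$. Then
$$
r_\Lambda(z)=\operatorname{dist}\big(z,\mathcal R(\Phi)+E_\Lambda\big)=\|P_\Lambda z\| \tag{3}
$$
for an orthogonal projector $P_\Lambda$. The next lemma is standard; compare [1, Theorem 4] and [4, Theorem 1].

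**Lemma 1.** *Let $\Lambda\in\mathcal A$ and $K\ge2$. If $e_\Lambda=0$, then $r_\Lambda(\hat z)\le\varepsilon$. If $r_\Lambda(\hat z)\le(K-1)\varepsilon$, then $\|\hat x_\Lambda(\hat z)-x\|\le K\varepsilon/\rho$.*

*Proof.* The first claim follows from (3). For the second, choose $\Lambda'\subset\Lambda$ with $|\Lambda'|=p-2q$ and $e_{\Lambda'}=0$. The vector
$$
\Phi_{\Lambda'}(\hat x_\Lambda-x)=(\Phi\hat x_\Lambda-\hat z)_{\Lambda'}+v_{\Lambda'}
$$
has norm at most $K\varepsilon$. ∎

**Remark 1.** Our benchmark is $\varepsilon/\rho$, and no decoder for (2) can guarantee a smaller error. Indeed, take $|\Lambda|=p-2q$ and $x$ with $\|x\|=\varepsilon/\rho$ and $\|\Phi_\Lambda x\|=\varepsilon$. Let $\hat z$ vanish on $\Lambda$, agree with $\Phi x$ on $q$ other blocks, and agree with $-\Phi x$ on the rest. Both $x$ and $-x$ explain $\hat z$. ◇

We seek lists of sets that fail together only on informative data. Fix $K\ge2$ and a nonempty family $\mathcal H\subset\mathcal A$, and scale the data so that $\varepsilon=1$.

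**Definition 1.** A vector $z$ *refutes* $\Lambda$ if $r_\Lambda(z)>1$. It is *$\gamma$-ambiguous* if it refutes fewer than $\gamma|\mathcal H|$ members of $\mathcal H$. A list $(\Lambda_1,\dots,\Lambda_m)\in\mathcal H^m$ is *$\gamma$-safe* if every $\gamma$-ambiguous $z\in\mathbb R^D$ satisfies $\min_j r_{\Lambda_j}(z)\le K-1$.

### B. Safety of Long Lists

We use two published facts.

- **Sign patterns** ([15], in the form given in [16]). If $s\ge D$, then $s$ real polynomials of degree at most two in $D$ variables have at most $(16\mathrm es/D)^D$ sign patterns in $\{-,0,+\}^s$.
- **Nets** ([13], with the constants of [14]). Consider a family of subsets of a finite set with VC dimension at most $V$, where $V\ge1$, and let $0<\beta<1$. With probability at least $1/2$, a sample of $m\ge(8V/\beta)\log_2(13/\beta)$ independent uniform points meets every member of relative size greater than $\beta$.

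**Proposition 1.** *Let $K\ge2$, $0<\beta<1$, and $m\ge(72D/\beta)\log_2(13/\beta)$. At least half of the lists in $\mathcal H^m$ are $(1-\beta)$-safe.*

*Proof.* Consider the subsets $\{\Lambda\in\mathcal H:r_\Lambda(z)\le1\}$, indexed by $z\in\mathbb R^D$. By (3), each $r_\Lambda(z)^2-1$ is a polynomial of degree at most two. Any $9D$ of these have at most $(144\mathrm e)^D<2^{9D}$ sign patterns, so the VC dimension is less than $9D$. If $z$ is $(1-\beta)$-ambiguous, its subset has relative size greater than $\beta$. A list that meets all such subsets is safe. ∎

### C. Safety of Lists of Any Length

Proposition 1 requires $m>D$. A larger threshold compensates for a shorter list, as follows.

**Proposition 2.** *Let $m\ge1$ and $K\ge20$, and put*
$$
t:=\Big\lceil\frac{250\,\ell}{mK^2}\Big\rceil,\qquad \gamma:=\frac1{4(D+1)^{2t}}. \tag{4}
$$
*At least half of the lists in $\mathcal H^m$ are $\gamma$-safe.*

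*Proof.* We have $t=1$ whenever $m\ge\ell$, and extending a safe list keeps it safe. Hence we may assume $m\le\ell$. Write $h:=|\mathcal H|$. For each unsafe list $J=(\Lambda_1,\dots,\Lambda_m)$, choose a $\gamma$-ambiguous witness $z_J$ with $r_{\Lambda_j}(z_J)>K-1$ for all $j$.

*Step 1: Most sets have bounded residuals on all witnesses.* Among the finitely many witnesses, choose a basis of their span with maximal volume. By Cramer's rule, every witness is a combination of these at most $D$ vectors with coefficients in $[-1,1]$. Let $\mathcal G\subset\mathcal H$ consist of the sets refuted by no basis vector. Then
$$
r_\Lambda(z_J)\le D\qquad\text{for all }\Lambda\in\mathcal G\text{ and all unsafe }J. \tag{5}
$$
Moreover, $|\mathcal H\setminus\mathcal G|\le D\gamma h$. The fraction of lists outside $\mathcal G^m$ is therefore at most $mD\gamma\le D^2\gamma\le1/4$. Let $\mathcal U$ be the set of unsafe lists in $\mathcal G^m$. It remains to prove $|\mathcal U|\le h^m/4$, and we may assume that $\mathcal U$ is nonempty.

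*Step 2: Reduction to dimension $\ell$.* Each witness refutes fewer than half of the sets in $\mathcal H$. By averaging, there are $\Lambda_0\in\mathcal H$ and $\mathcal U'\subset\mathcal U$ such that $|\mathcal U'|\ge|\mathcal U|/2$ and $r_{\Lambda_0}(z_J)\le1$ for all $J\in\mathcal U'$. For these $J$, (3) gives
$$
z_J=\Phi\chi_J+\tilde z_J+v_J,\qquad \tilde z_J\in E_{\Lambda_0},\quad\|v_J\|\le1.
$$
Thus $|r_\Lambda(\tilde z_J)-r_\Lambda(z_J)|\le1$ for every $\Lambda$.

It follows that $r_\Lambda(\tilde z_J)>K-2$ when $\Lambda$ is an entry of $J$. It also follows that $r_\Lambda(\tilde z_J)\le2$ for all but at most $\gamma h$ members of $\mathcal H$. Together with (5), this gives
$$
\sum_{\Lambda\in\mathcal G}r_\Lambda(\tilde z_J)^{2t}\le h4^t+\gamma h(D+1)^{2t}\le h5^t. \tag{6}
$$

*Step 3: A matrix of low rank.* For $J=(\Lambda_1,\dots,\Lambda_m)\in\mathcal U'$, define
$$
f_J(z):=\prod_{j=1}^m\left(\frac{\langle P_{\Lambda_j}\tilde z_J,\,P_{\Lambda_j}z\rangle}{\|P_{\Lambda_j}\tilde z_J\|}\right)^{t},\qquad z\in E_{\Lambda_0}.
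$$
Let $M$ be the square matrix with entries $M_{JJ'}=f_J(\tilde z_{J'})$ for $J,J'\in\mathcal U'$. Each $f_J$ is a polynomial of degree $mt$ in at most $\ell$ variables. Hence
$$
\operatorname{rank}M\le\binom{\ell+mt}{mt}\le\Big[\mathrm e\Big(1+\frac{\ell}{mt}\Big)\Big]^{mt}.
$$
The diagonal entries exceed $(K-2)^{mt}$.

By the Cauchy–Schwarz inequality, $|f_J(z)|\le\prod_jr_{\Lambda_j}(z)^t$. Since $\mathcal U'\subset\mathcal G^m$, (6) shows that each column of $M$ has squared norm at most $(h5^t)^m$.

Every real square matrix satisfies $(\operatorname{tr}M)^2\le\operatorname{rank}(M)\,\|M\|_F^2$, because $|\operatorname{tr}M|$ is at most the sum of the singular values. Therefore,
$$
|\mathcal U'|^2(K-2)^{2mt}\le\Big[\mathrm e\Big(1+\frac{\ell}{mt}\Big)\Big]^{mt}\,|\mathcal U'|\,h^m5^{mt}.
$$
Using $\ell/(mt)\le K^2/250$ and $K\ge20$, we obtain
$$
\frac{|\mathcal U'|}{h^m}\le\left[\frac{5\mathrm e\,(1+K^2/250)}{(K-2)^2}\right]^{mt}\le\left[\frac{5\mathrm e\,(1/400+1/250)}{0.81}\right]^{mt}\le\frac18.
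$$
Thus $|\mathcal U|\le2|\mathcal U'|\le h^m/4$. ∎

Neither proposition depends on the conditioning of $\Phi$.

## III. Characterization of Unavoidable Calls

### A. Partial Observers and Decoders

We recall the observers of [1, Section IV]. Let the columns of $Z_i\in\mathbb R^{n\times\nu_i}$ be an orthonormal basis of the orthogonal complement of the unobservable subspace of $(A,c_i)$. The $i$-th partial observer is
$$
\hat z_i(k+1)=F_i\hat z_i(k)+Z_i^\top Bu(k)+L_i\bar y_i(k),
$$
where $F_i=Z_i^\top AZ_i-L_ic_iZ_i$ is Schur stable. Let $\Phi$ have the row blocks $Z_i^\top$.

It is shown in [1] that Assumption 3 implies $\rho>0$, and that
$$
\hat z(k)=\Phi x(k)+v(k)+e(k),\qquad\|v_i(k)\|\le v_{\max}(k).
$$
Here $e_i\equiv0$ for each unattacked sensor. The sequence $v_{\max}(k)$ is computed from the noise bounds and a bound on the initial errors, and we take it to be positive. Thus (2) holds with $\varepsilon(k):=\sqrt p\,v_{\max}(k)$. A *run* is a trajectory that satisfies these bounds and Assumptions 1 and 2.

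**Definition 2.** An *$m$-calculator decoder* stores a list of $m$ sets $\Lambda\subset[p]$, each of size at least $p-q$. After reading $\hat z(k)$, it does one of two things:

- it keeps the list and outputs $\hat x_\Lambda(\hat z(k))$ for some listed $\Lambda$;
- it makes a *call*, in which case it may output any vector and replace the list.

Its decisions may depend arbitrarily on all data received so far. It is *$K$-accurate* if $\|\hat x(k)-x(k)\|\le K\varepsilon(k)/\rho$ for all $k$ in every run.

For a given plant and observer bank, let $\mathsf{calls}(m,K)$ be the least worst-case total number of calls among deterministic $K$-accurate $m$-calculator decoders. The decoder of [1] has $m=1$. Definition 2 places no restriction on the monitor or the minimizer.

### B. A Lower Bound for General Plants

**Theorem 1.** *Suppose that $L_i\ne0$ for every $i$, and let $s:=\lfloor\ln m/\ln(p/q)\rfloor+1$. Then $\mathsf{calls}(m,K)\ge\lfloor q/s\rfloor$ for every finite $K$.*

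*Proof.* Take zero input, disturbance, and noise. Suppose that the sensors attacked before time $k$ lie in a set $S$ with $|S|=j\le q-s$. The list that will be applied to $\hat z(k+1)$ does not depend on $a(k)$.

There are $\binom{p-j}s$ ways to enlarge $S$ by $s$ sensors. For each listed $\Lambda$, at most $\binom{q-j}s$ of the enlarged sets are disjoint from $\Lambda$. The ratio of these two numbers is at least $(p/q)^s>m$. Hence some enlargement $S'$ meets every listed set.

The estimate $\hat x_\Lambda(\hat z(k+1))$ depends on $a(k)$ through the term
$$
(\Phi_\Lambda^\top\Phi_\Lambda)^{-1}\sum_{i\in\Lambda}Z_iL_ia_i(k).
$$
For each listed $\Lambda$, this is a nonzero linear map of the vectors supported on $S'$. Choose $a(k)$ outside the $m$ kernels and scale it until all $m$ estimates violate the error bound. A call must then occur at time $k+1$. Starting from $S=\emptyset$, this can be done $\lfloor q/s\rfloor$ times. ∎

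### C. An Exponential Lower Bound under Noise

The preceding attack uses up fresh sensors to force each call. We now construct one that reuses the same $q$ sensors. The possible attacked sets will be indexed by sign vectors.

Let $q=2^b-1$, and partition $[q]$ into blocks $I_1,\dots,I_b$ of sizes $q_l=2^{b-l}\ge q2^{-l}$. Let $U_0\in\mathbb R^{q\times q}$ be block diagonal, with an all-ones matrix on each block.

**Lemma 2.** *Let $m\le q$ and $\Theta>0$. For every $X\subset\{\pm1\}^q$ with $|X|\le m$, there is $w\in\mathbb R^q$ with no zero entry such that:*

*(i) $\|U_0(\tau\circ w)\|>\Theta$ for every $\tau\in X$;*

*(ii) the fraction of $\sigma\in\{\pm1\}^q$ with $\|U_0(\sigma\circ w)\|_\infty>1$ is at most $2b\exp\big(-q^2/(800m\Theta^2)\big)$.*

*Proof.* We first claim that, for any unit vectors $u_1,\dots,u_{m'}$, there is $w'$ with $\|w'\|^2\le98m'$ and $|\langle w',u_j\rangle|>1$ for all but at most $m'/4$ indices.

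For $m'=0$, take $w'=0$. Otherwise let $w'=7\sum_jg_ju_j$, where the $g_j$ are independent standard Gaussian variables. Then $\mathbb E\|w'\|^2=49m'$. Each $\langle w',u_j\rangle$ is Gaussian with variance at least $49$, so it lies in $[-1,1]$ with probability less than $1/8$. By Markov's inequality, the norm condition fails with probability at most $1/2$, and the other condition fails with probability less than $1/2$. The claim follows.

Set $X_1:=X$. For $l=1,\dots,b$, apply the claim to the vectors $\tau_{I_l}/\sqrt{q_l}$ with $\tau\in X_l$. Put $w_{I_l}:=\Theta w'/q_l$, and let $X_{l+1}$ be the set of exceptional $\tau$. Then $|X_l|\le4^{1-l}m$, so $X_{b+1}$ is empty.

If $\tau\in X_l\setminus X_{l+1}$, the $l$-th block of $U_0(\tau\circ w)$ has norm $\sqrt{q_l}\,|\langle\tau_{I_l},w_{I_l}\rangle|>\Theta$. This proves (i). Furthermore,
$$
\|w_{I_l}\|^2\le98\cdot4^{1-l}m\,\Theta^2/q_l^2<400\,m\Theta^2/q^2 .
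$$
A small perturbation makes all entries of $w$ nonzero and preserves these strict inequalities. For uniform $\sigma$, Hoeffding's inequality gives
$$
\Pr\big[|\langle\sigma_{I_l},w_{I_l}\rangle|>1\big]\le2\exp\big(-1/(2\|w_{I_l}\|^2)\big).
$$
Summing over $l$ proves (ii). ∎

**Theorem 2.** *Let $q=2^b-1$, $m\ge1$, and $K\ge2$. There is a $2q$-redundant observable plant with $n=2q+1$ and $p=16q^2+2q$, with first-order partial observers, for which*
$$
\mathsf{calls}(m,K)\ \ge\ R:=\left\lfloor\frac1{4b}\exp\Big(\frac{q}{10^5\,mK^2}\Big)\right\rfloor .
$$

*Proof.* If $m>q$, then $R=0$, and the plant below with any admissible parameters will do. So assume $m\le q$. Put $\Theta:=11K\sqrt q$, and fix a vector $w=w(X)$ from Lemma 2 for each of the finitely many sets $X$. The plant has parameters $\delta>0$, $\lambda>0$, and $0<\alpha\le1/2$, which will be chosen in this order.

*Step 1: The plant.* Write $x=(\xi,\zeta)\in\mathbb R^{2q}\times\mathbb R$, and take $A=I$ and $B=0$. The matrix $U:=U_0+\delta I$ is positive definite. Hence the vectors
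$$
h_{(j,\pm)}:=(\lambda\mathbf 1_j,\ \pm U\mathbf 1_j),\qquad j\in[q],
$$
form a basis of $\mathbb R^{2q}$. There are two kinds of sensors.

- There are $2q$ *main* sensors, indexed by $i=(j,\pm)$. Sensor $i$ measures $\phi_i\xi$, where $\phi_i$ is a unit row vector that annihilates every $h_{i'}$ with $i'\ne i$.
- There are $4q$ identical batches of *auxiliary* sensors. Each batch measures the $4q$ quantities $\pm\alpha\xi_j+\sqrt{1-\alpha^2}\,\zeta$ with $j\in[2q]$.

All rows of $C$ have unit norm, so $\nu_i=1$ and we may take $\Phi=C$. Use the deadbeat observers $\hat z_i(k+1)=\bar y_i(k)$, with $x(0)=0$, $\hat z(0)=0$, and $d_{\max}=\omega_{\max}=1/2$. Then $v_i(k+1)=\omega_i(k)-c_id(k)$, and we take $v_{\max}=1$.

One batch contributes $2\alpha^2\|\xi\|^2+4q(1-\alpha^2)\zeta^2\ge2\alpha^2\|x\|^2$ to $\|Cx\|^2$. Removing $2q$ sensors leaves at least $2q$ batches intact. Thus Assumption 3 holds and $\rho\ge2\alpha\sqrt q$. Since $p\le18q^2$,
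$$
K\varepsilon/\rho<\frac{9K\sqrt q}{4\alpha}. \tag{7}
$$

*Step 2: Data that defeat a list.* Choose $\delta$ so small that $\delta\|w\|_\infty\le1$ and $\|U(\tau\circ w)\|>\Theta$ for all $X$ and all $\tau\in X$.

Let $|\Lambda|\ge p-q$. Say that $\Lambda$ has *type* $\tau\in\{\pm1\}^q$ if it omits exactly the sensors $(j,\tau_j)$, $j\in[q]$. If $\Lambda$ has no type, it contains both $(j,+)$ and $(j,-)$ for some $j$. Call $(X,\Lambda)$ *matched* if $\Lambda$ has no type or has a type in $X$.

Let $H_\Lambda$ be the span of the $h_i$ over the main sensors $i\notin\Lambda$, and let $g:=(\lambda w,0)\in\mathbb R^{2q}$. If $\Lambda$ contains both sensors of pair $j$, the $j$-th coordinate vanishes on $H_\Lambda$. In that case $\operatorname{dist}(g,H_\Lambda)\ge\lambda|w_j|$. If $\Lambda$ has type $\tau$, then
$$
\operatorname{dist}(g,H_\Lambda)^2=\min_{w'}\big(\lambda^2\|w-w'\|^2+\|U(\tau\circ w')\|^2\big),
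$$
which tends to $\|U(\tau\circ w)\|^2$ as $\lambda\to\infty$. We can therefore fix $\lambda$ so that $\operatorname{dist}(g,H_\Lambda)>\Theta$ for every matched pair.

Let $y^X\in\mathbb R^p$ have the entries $\phi_ig/(4\alpha)$ on the main sensors and zero elsewhere. Write $\hat x_\Lambda(y^X)=(\hat\xi,\hat\zeta)$. The state $(g/(4\alpha),0)$ fits $y^X$ with squared residual $q\|g\|^2/2$, which is independent of $\alpha$. The least-squares fit on $\Lambda$ is at least as good. Hence, for each main sensor $i\in\Lambda$,
$$
|\phi_i(4\alpha\hat\xi-g)|\le4\alpha\sqrt{q/2}\,\|g\|.
$$
These $\phi_i$ do not depend on $\alpha$, and their common kernel is $H_\Lambda$. So $\operatorname{dist}(4\alpha\hat\xi,\,g+H_\Lambda)\to0$ as $\alpha\to0$. Fix $\alpha$ so small that
$$
\|\hat x_\Lambda(y^X)\|>\frac{\Theta}{4\alpha}\qquad\text{for every matched }(X,\Lambda). \tag{8}
$$

*Step 3: Explanations of the data.* Call $\sigma\in\{\pm1\}^q$ *compatible* with $X$ if $\|U_0(\sigma\circ w)\|_\infty\le1$. For such $\sigma$, define $x^{X,\sigma}:=(\xi,0)$ by
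$$
4\alpha\xi=g-\sum_jw_jh_{(j,\sigma_j)}=\big(0,\,-U(\sigma\circ w)\big).
$$
Then $\|4\alpha\xi\|_\infty\le2$ and $\|4\alpha\xi\|\le2\sqrt q$.

The vector $y^X-Cx^{X,\sigma}$ vanishes on the main sensors outside $S_\sigma:=\{(j,\sigma_j):j\in[q]\}$. Its auxiliary entries have magnitude at most $1/2$. So $y^X$ is explained by the state $x^{X,\sigma}$, an admissible noise, and an attack on $S_\sigma$. By (7) and (8), every matched $\Lambda$ satisfies
$$
\|\hat x_\Lambda(y^X)-x^{X,\sigma}\|>\frac{(11K-2)\sqrt q}{4\alpha}>K\varepsilon/\rho. \tag{9}
$$

*Step 4: The run.* Given a $K$-accurate decoder, we generate the measurements in $R$ rounds. At the start of a round, let $X$ be the set of types in the current list. Present $\bar y(k)=\theta_ky^X$, where $\theta_k$ rises from $0$ to $1$, equals $1$ at two consecutive times, and returns to $0$. Choose the increments so small that $|\theta_{k+1}-\theta_k|\cdot2\sqrt q/(4\alpha)\le1/2$. After the last round, set $\bar y=0$.

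This measurement sequence does not depend on any $\sigma$. By Lemma 2, the fraction of sign vectors that are incompatible with some round is at most
$$
2bR\exp\big(-q/(96800\,mK^2)\big)\le1/2.
$$
Choose $\sigma$ compatible with all rounds, and let $x(k)=\theta_kx^{X,\sigma}$ in each round. The choice of increments gives $\|d(k)\|\le1/2$. By Step 3, this is a run in which only $S_\sigma$ is attacked.

At the second time in a round with $\theta_k=1$, we have $\hat z(k)=y^X$ and $x(k)=x^{X,\sigma}$. If the round has contained no earlier call, every listed set is matched with $X$, and (9) forces a call now. Hence each of the $R$ rounds contains a call. ∎

**Remark 2.** Randomization does not remove this bound if accuracy must always hold and the adversary sees the list. For each outcome of the decoder's coins, at least half of the sign vectors are compatible with all rounds. Some fixed $\sigma$ is therefore compatible with probability at least $1/2$. An adversary who uses this $\sigma$, and stops before the first incompatible round, forces at least $R/2$ calls in expectation. ◇

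## IV. Design of a Decoder with Few Calls

### A. Operation of the Decoder

The decoder keeps a family $\mathcal H$ of sets that have survived all calls. It monitors its list at the threshold $(K-1)\varepsilon$, and it discards sets at the threshold $\varepsilon$.

**Algorithm 1** (parameters $m\ge1$ and $K\ge2$)

*Initialization:* Set $\mathcal H:=\mathcal A$ and select a list $J\in\mathcal H^m$.

At each time $k$:

1. Compute $r_\Lambda(\hat z(k))$ for each $\Lambda$ in $J$.
2. If all these residuals exceed $(K-1)\varepsilon(k)$, make a call. Remove from $\mathcal H$ every $\Lambda$ with $r_\Lambda(\hat z(k))>\varepsilon(k)$, and select a new list $J\in\mathcal H^m$.
3. Output $\hat x_\Lambda(\hat z(k))$ for a set $\Lambda$ in $J$ with the smallest residual.

The *deterministic version* selects a $\gamma$-safe list, with $\gamma$ as in Proposition 1 or 2. The *randomized version* draws the $m$ entries independently and uniformly from $\mathcal H$.

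**Theorem 3.** *Under Assumptions 1–3, Algorithm 1 is $K$-accurate however the lists are selected. In each of the following cases, the deterministic version makes at most $T$ calls in every run.*

*(i) $K\ge2$, $0<\beta<1$, $m\ge(72D/\beta)\log_2(13/\beta)$, and*
$$T=\frac{\ln\binom pq}{\ln(1/\beta)}.$$

*(ii) $K\ge20$, $m\ge1$, and*
$$T=4(D+1)^{2\lceil250\ell/(mK^2)\rceil}\ln\binom pq .$$

*In both cases, the randomized version makes at most $2T+1$ calls in expectation, even if the attack, noise, and disturbance depend on all lists drawn so far.*

*Proof.* By Assumption 2 and Lemma 1, some member of $\mathcal A$ is never removed, so $\mathcal H$ stays nonempty. After a call, every listed set has residual at most $\varepsilon(k)\le(K-1)\varepsilon(k)$. Thus the set used in step 3 always satisfies the second hypothesis of Lemma 1, which proves accuracy.

Let $\gamma=1-\beta$ in case (i), and let $\gamma$ be given by (4) in case (ii). By Propositions 1 and 2, at least half of the lists are $\gamma$-safe, whatever $\mathcal H$ is.

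If a call occurs while the list is safe, then $\hat z(k)/\varepsilon(k)$ is not $\gamma$-ambiguous. The call therefore removes at least a fraction $\gamma$ of $\mathcal H$. After $c$ such calls, $1\le|\mathcal H|\le N(1-\gamma)^c$. Hence
$$
c\le\frac{\ln N}{-\ln(1-\gamma)}\le T,
$$
which proves the deterministic bound.

In the randomized version, it follows that at most $T+1$ safe lists are ever drawn. Given the past, each draw is safe with probability at least $1/2$. The expected number of draws is therefore at most $2(T+1)$, and the number of calls is one less than the number of draws. ∎

### B. Comparison with the Lower Bounds

**Corollary 1.** *Under Assumptions 1–3, the following hold.*

*(i) If $m\ge72D(\mathrm ep/q)\log_2(13\mathrm ep/q)$, then $\mathsf{calls}(m,2)\le q$.*

*(ii) If all $L_i\ne0$, $m\ge(288D)^2$, and $K\ge2$, then*
$$
\lfloor Q/2\rfloor\le\mathsf{calls}(m,K)\le8Q,\qquad Q:=\frac{q\ln(p/q)}{\ln m}.
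$$

*Proof.* (i): Take $\beta=q/(\mathrm ep)$ and use $N\le(\mathrm ep/q)^q$.

(ii): Since $\log_2(13/\beta)\le4\beta^{-1/2}$ for $0<\beta\le1$, Theorem 3(i) applies with $\beta=m^{-1/3}$. It gives at most $3q\ln(\mathrm ep/q)/\ln m\le8Q$ calls, because $p/q>2$. For the lower bound, $D\ge p$ implies $m\ge p/q$. Hence $s\le2\ln m/\ln(p/q)$ in Theorem 1. ∎

**Corollary 2.** *Let $q=2^b-1$, $m\ge1$, and $K\ge20$. Let $W$ be the largest value of $\mathsf{calls}(m,K)$ over $2q$-redundant observable plants with first-order partial observers and $p\le18q^2$. Then*
$$
\left\lfloor\frac1{4b}\exp\Big(\frac q{10^5mK^2}\Big)\right\rfloor\ \le\ W\ \le\ 72q^2\,(18q^2+1)^{2\lceil250q/(mK^2)\rceil}.
$$
*In particular, $W$ is polynomially bounded in $q$ if $mK^2=\Omega(q)$, and superpolynomial if $mK^2=o(q/\log q)$.*

*Proof.* Combine Theorems 2 and 3(ii), using $\ell=q$, $D=p$, and $\ln N\le p$. ∎

In both bounds, halving the permitted error is offset by four times as many calculators.

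**Remark 3.** The guarantee of [1, Theorem 5], with its parameter $r$ equal to $q$, corresponds to $K$ of order $\sqrt{p-2q}$. Theorem 2 concerns tighter accuracy than this. For $K\ge20$ and $\ell=O(K^2)$, Theorem 3(ii) shows that the single calculator of [1] is enough for polynomially many calls, once its test and update rule are replaced by those of Algorithm 1. ◇

**Remark 4.** A step without a call costs $m$ least-squares evaluations. The family $\mathcal H$ need not be stored, because it is determined by the vectors $\hat z(k)/\varepsilon(k)$ at past calls. One sweep through $\mathcal A$ then suffices to draw a random list. We know of no efficient test for safety, so the randomized version is the one to implement.

Our bounds count the instants at which a search is needed, and a single search may still take exponential time. They do not improve on the total number of failed residual tests in the cyclic rule of [4]. ◇

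**Remark 5.** Theorem 2 uses the fact that calculators are least-squares estimates on sensor sets. Suppose instead that the decoder may use any matrix $G\in\mathbb R^{n\times D}$. By the centerpoint theorem [17], $G$ can be chosen so that each closed half-space containing it contains at least a fraction $1/(nD+1)$ of the linear maps $\hat x_\Lambda$, $\Lambda\in\mathcal H$.

If $G\hat z$ lies in the convex hull of the estimates from members of $\mathcal H$ with $r_\Lambda(\hat z)\le\varepsilon$, its error is at most $2\varepsilon/\rho$. Otherwise, a separating hyperplane shows that at least this fraction of $\mathcal H$ can be discarded. So $G$ needs to change at most $(nD+1)\ln N$ times. This rule does not give a cheap monitor, since it consults all of $\mathcal H$ at every step. ◇

## V. Example: Five Identical Sensors

Let $n=1$, $A=1$, $p=5$, $c_i=1$, and $q=2$, with observers $\hat z_i(k+1)=\bar y_i(k)$. Let the state, input, disturbance, and noise be zero. The attack is $a(k)=a_0\mathbf 1_1$ for even $k$ and $a(k)=a_0\mathbf 1_2$ for odd $k$.

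First consider the decoder of [1, Algorithm 1], and let $a_0$ exceed five times its threshold at all times. Its trusted set is initially $\Lambda=[5]$. Whenever $|\Lambda|\in\{4,5\}$ and $\Lambda$ contains the currently corrupted observer, the calculator returns $a_0/|\Lambda|$. All five residuals then exceed the threshold, so the minimizer is called. It returns $0$, and the decoder trusts the other four observers. These include the one corrupted next, so a call occurs at every $k\ge1$.

Now consider Algorithm 1 of Section IV with $m=1$. All members of $\mathcal A$ that contain the currently corrupted observer have the same residual, so a call removes all of them permanently. This attack therefore causes at most two calls.

## VI. Conclusion

We have bounded how often a monitored least-squares decoder must call its minimizer, under bounded noise and attacks on a fixed set of $q$ sensors. With one calculator and error within a constant factor of the benchmark, exponentially many calls can be unavoidable. With polynomially many calculators, $q$ calls suffice over an infinite horizon, regardless of the conditioning of the plant.

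For first-order partial observers, $p\le18q^2$, and $K\ge20$, the worst case changes from superpolynomial to polynomial at $mK^2\approx q$, up to a logarithmic factor. Two questions remain open. One is whether the logarithmic gap between the exponents in Corollary 2 can be closed. The other is whether $\ell$ is the right parameter when the partial observers have higher order.
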